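\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Draw}{\textsc{Draw}}
\newcommand{\Res}{\textsc{Res}}
\newcommand{\Inc}{\textsc{Inc}}

\title{The Complexity of Robust Entropy-regularized Planning:\\ Arbitrary State Spaces and Non-rectangular Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust entropy-regularized Markov decision processes (ER-MDP) are tractable when the states can be enumerated and the uncertainty is rectangular. We study what remains possible without these assumptions. Let $H$ be the horizon, and let $B$ be the total reward measured in units of the regularization coefficient. Against an adversary that pays a relative entropy penalty, we show that choosing an action of an $\epsilon$-optimal policy, from a simulator on an arbitrary state space, has expected cost
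\[
H^{\Theta(B+\ln\ln\min\{H,1/\epsilon\})}.
\]
The lower bound is unconditional and holds for large $H$, small $\epsilon$ and $B\le H^{1/10}$. Thus planning is polynomial in the horizon for fixed $B$ and $\epsilon$, whereas unregularized planning is exponential. For fixed $B$, the optimal robust policy can be sampled exactly at cost $H^{O(\ln\ln H)}$, and the order of this exponent is optimal. We deduce polynomial-time approximation schemes, at every fixed $B$, for partially observable problems and for robust ER-MDP over any finite list of transition kernels, with no rectangularity. Without regularization, the latter problem is NP-hard to approximate.
\end{abstract}

\section{Introduction}
This paper concerns the cost of acting optimally in a robust entropy-regularized Markov decision process (ER-MDP) when dynamic programming over the states is out of reach. Our aim is to determine how much easier regularization makes such a problem.

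Mai and Jaillet \cite{MJ} combined robust MDP \cite{Iyengar,Nilim,WKR} with entropy regularization. They proved contraction, Markov optimality and perfect duality, and obtained complexity bounds similar to those of the unregularized model. Their algorithms sweep a table of states and need rectangular uncertainty sets. They left open both the setting in which the environment is accessed by interaction and the relaxation of rectangularity.

These two questions meet the same obstacle. Without rectangularity, past transitions are informative about future ones, so the relevant state is the whole history. With only a simulator of a large state space, unregularized planning takes time exponential in the horizon \cite{KMN}. Regularization may seem unable to help, since multiplying the rewards by a large number makes it negligible. This is how hardness for non-rectangular sets is obtained in \cite[Section B.1]{MJ}. However, that argument says nothing about a fixed ratio $B$ of total reward to regularization. This regime arises, for example, when a long interaction ends with one bounded reward and the policy is penalized for leaving a base policy.

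Our main contribution is to determine the complexity of simulator-based planning in this regime, up to a constant in the exponent. Against an adversary penalized by Kullback--Leibler (KL) divergence, it is $H^{\Theta(B+\ln\ln\min\{H,1/\epsilon\})}$ (Theorems \ref{th:upper} and \ref{th:lower}). The upper bound does not depend on the numbers of states and actions. It needs no mixing or function approximation assumption, and it includes $\epsilon=0$. We then remove rectangularity. For any finite list of kernels we obtain a polynomial-time approximation scheme over all history-dependent policies, at every fixed $B$ (Theorem \ref{th:list}). Both the regularization and the dependence on history are needed for this result (Proposition \ref{prop:hard}).

\textbf{Related work:} Tabular rectangular models are covered by \cite{Iyengar,Nilim,WKR,MJ}, and recent algorithms for sup-norm contractions \cite{Fearnley} address discount factors close to one. Non-rectangular models are hard in general \cite{WKR,Complete}, and adaptive planning for a weighted list of models is PSPACE-hard \cite{SKD}. Entropy regularization is applied to static model uncertainty in \cite{Static}.

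Planning at a cost independent of the number of states begins with sparse sampling \cite{KMN}. For regularized MDP and games, Grill et al.\ \cite{Grill} linearize the smooth Bellman operator and estimate values to accuracy $\delta$ with $\widetilde O(\delta^{-4})$ calls. Multilevel methods are developed in \cite{MRZ,SW}. These results fix the discount factor or the nesting depth, and to our knowledge none is polynomial in the horizon. For deterministic dynamics, path-integral methods avoid the exponential dependence \cite{Kappen,Todorov}, but they optimize a different, risk-seeking objective when transitions are random \cite{Levine}. The idea of nesting simulations by iteration count instead of by time has been used for optimal stopping \cite{GC} and convex multistage programs \cite{ZJ}.

Our upper bound draws on several known ideas. Newton's method for Bellman equations goes back to \cite{PA,PB}. Adding the reward in small pieces is Tevzadze's technique for quadratic backward stochastic differential equations \cite{Tevzadze}, and Lemma \ref{lem:newton} is a discrete relative of the stability of BMO norms under a change of measure \cite{Kazamaki}. We also use Bernoulli factories \cite{Huber,DHKN}, randomized truncation of series \cite{RG} and multiplicative weights \cite{FS}.

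Section \ref{sec:problem} sets up the problem, and Section \ref{sec:theory} gives the algorithm and the matching lower bound. Section \ref{sec:app} describes applications, Section \ref{sec:unc} treats non-rectangular uncertainty, and Section \ref{sec:concl} concludes. The proofs are in the supplementary material. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Problem description}\label{sec:problem}
Consider an MDP with countable state and action sets $\cS,\cA$, rewards $r(s,a)$, nominal transitions $p(\cdot|s,a)$ and a base policy $\mu(\cdot|s)$. It runs for $T\le\infty$ steps with discount factor $\gamma\in(0,1]$. The \emph{horizon} is $H=\sum_{t<T}\gamma^t$, and we assume $2\le H<\infty$. If $T<\infty$, time is part of the state. The agent chooses a policy $\pi$ and the adversary chooses transitions $q$. Both may depend on the history, and they range over the rules for which the divergences below are bounded. The objective is
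\begin{equation}\label{eq:game}
\sup_\pi\inf_q\ \big\{F(\pi,q)+\lambda\,C(\pi,q)\big\},
\end{equation}
where, writing $\pi_t,q_t$ for the distributions used at time $t$,
\begin{align*}
F(\pi,q)&=\bbE_{\pi,q}\sum_{t<T}\gamma^t\big[r(s_t,a_t)-\eta\,\KL(\pi_t\,\|\,\mu(\cdot|s_t))\big],\\
C(\pi,q)&=\bbE_{\pi,q}\sum_{t<T}\gamma^t\,\KL(q_t\,\|\,p(\cdot|s_t,a_t)).
\end{align*}
Here $\eta>0$ and $\lambda\in(0,\infty]$. For uniform $\mu$, $F$ is the entropy-regularized reward of \cite{MJ} up to an additive constant. The penalty is the multiplier form of KL uncertainty \cite{HS}, and $\lambda=\infty$ means that $q=p$. The infimum in \eqref{eq:game} is the \emph{robust value} of $\pi$. Other uncertainty models are treated in Section \ref{sec:unc}.

As in the study of long-horizon problems \cite{JA}, we normalize the total reward. We assume that, from every starting pair $(s,a)$ and under all admissible $\pi,q$,
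\begin{equation}\label{eq:R}
\text{the expected discounted sum of the remaining $|r(s_t,a_t)|$ is at most $R$.}
\end{equation}
Let $\tau=\min\{\eta,\lambda\}$, and enlarge $R$ if needed so that $R\ge\tau$. For an accuracy $\epsilon\in[0,1]$, put
\[
B=R/\tau,\qquad \Lambda=\ln\ln\big(16+\min\{H,1/\epsilon\}\big).
\]
A policy is \emph{$\epsilon$-optimal} if its robust value is within $\epsilon\tau$ of the optimum at every state.

A \emph{simulator} returns $r(s,a)$, a draw from $p(\cdot|s,a)$, or a draw from $\mu(\cdot|s)$. A \emph{planner} knows $\gamma,T,\eta,\lambda,R,\epsilon$, receives a state, calls the simulator and returns an action. The law of this action defines its policy. Its \emph{cost} counts simulator calls, elementary real operations and draws from explicit auxiliary distributions (uniform, Poisson and the like). The lower bound counts only reward queries.

\section{Theoretical Properties and Algorithms}\label{sec:theory}
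We first expand the optimal value in a series whose convergence does not depend on the horizon. We then sample its terms exactly, and show that the resulting cost is optimal. In this section we rescale so that $\tau=1$.

\subsection{Theoretical Properties}
To treat the two players together, we call both states and state-action pairs \emph{nodes}. A node $x$ has a reward $c(x)$, a discount $g(x)$, a coefficient $\alpha(x)\in[-1,1]$ and a law $\nu(x)$ for the next node:
\[
\begin{array}{l|cccl}
 & c(x)&g(x)&\alpha(x)&\text{next node under }\nu(x)\\\hline
x=s&0&1&1/\eta&(s,a)\text{ with }a\sim\mu(\cdot|s)\\
x=(s,a)&r(s,a)&\gamma&-1/\lambda&s'\sim p(\cdot|s,a).
\end{array}
\]
At the pairs of time $T-1$ we set $g=0$, so their successor is irrelevant. For a bounded function $V$ on nodes, define
\[
\cL[V](x)=\frac1{\alpha(x)}\ln\bbE_{y\sim\nu(x)}e^{\alpha(x)g(x)V(y)},\qquad
\kappa_V(y|x)\propto\nu(y|x)\,e^{\alpha(x)g(x)V(y)},
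\]
with $\cL[V](x)=g(x)\bbE_{y\sim\nu(x)}V(y)$ when $\alpha(x)=0$. By contraction or backward induction, $V=c+\cL[V]$ has a unique bounded solution $V^*$. The Gibbs variational formula, applied at each step, shows that $V^*(s)$ is the value of \eqref{eq:game} and that the two parts $(\pi^*,q^*)$ of $\kappa_{V^*}$ form a saddle point.

We write $(P_Vf)(x)=g(x)\bbE_{y\sim\kappa_V(\cdot|x)}f(y)$ and $G_V=\sum_{u\ge0}P_V^u$. Thus $G_Vf$ is the expected discounted sum of $f$ along a path drawn from $\kappa_V$. Let $m=\lceil16B\rceil$. Starting from $V_0=0$ and $\rho_0=c/m$, define
\begin{align}
U_j&=G_{V_j}\rho_j,\qquad V_{j+1}=V_j+U_j,\label{eq:U}\\
\rho_{j+1}(x)&=\mathbf 1\{j+1<m\}\frac{c(x)}m+\alpha(x)\int_0^1(1-t)\,\Var_{y\sim\kappa_{V_j+tU_j}(\cdot|x)}\big[g(x)U_j(y)\big]\,dt.\label{eq:rho}
\end{align}
Finally, let $\beta_j=1/8$ for $j<m$, and $\beta_{m-1+i}=\frac14\,2^{-2^i}$ for $i\ge0$.

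\begin{theorem}[Horizon-free expansion]\label{th:series}
Under \eqref{eq:R}, the following hold.
\begin{itemize}
\item[(i)] $\|U_j\|_\infty\le\beta_j$ for all $j$, and $V^*=\sum_{j\ge0}U_j$.
\item[(ii)] For $k\ge m-1$, we have $\|V^*-V_k\|_\infty\le2\beta_k$, and the agent's part of $\kappa_{V_k}$ is $4\beta_k$-optimal.
\end{itemize}
\end{theorem}

Each $U_j$ is a Newton correction. The usual sup-norm analysis loses a factor $H$, because a quadratic error is made at every time step. Here these errors are conditional variances of the bounded function $U_j$, so their sum along a path telescopes. The main point is that the bound survives the change from $\kappa_{V_j}$ to $\kappa_{V_{j+1}}$. The signs of $\alpha$ play no role, so the adversary needs no separate treatment.

\subsection{Exact Sampling and Complexity Analysis}\label{sec:algo}
Call a random variable an \emph{$M$-sample} of a number if it lies in $[-M,M]$ and has that number as its mean. We use three operations, proved in Section \ref{sec:proof-upper}. Every call to a sampler uses fresh randomness.
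\begin{itemize}
\item \emph{Range reduction.} From $M$-samples of $z$, where $|z|\le b\le M$ and $b$ is known, produce a $2b$-sample of $z$ with $O(M^2/b^2)$ expected calls.
\item \emph{Tilting.} From a sampler for a law $\kappa$ and $M$-samples of each $h(y)$, where $M\ge1$, draw exactly from the law proportional to $\kappa e^h$ with $e^{O(M)}$ expected calls.
\item \emph{Variance.} From a sampler for $\kappa$ and $M$-samples of each $h(y)$, produce a $2M^2$-sample of $\Var_\kappa[h]$ with six calls.
\end{itemize}
Let $w_u(x)$ be the product of $g$ over the first $u$ nodes of a path that starts at $x$. It does not depend on the path, and $\sum_{u\ge0}w_u(x)\le2H$.

\medskip
\noindent\textbf{Algorithm 1 (sampling the expansion).}
\begin{itemize}
\item $\Draw_j(x)$ draws from $\kappa_{V_j}(\cdot|x)$. For $j=0$, call the simulator. For $j\ge1$, tilt $\Draw_{j-1}(x)$ by $h=\alpha(x)g(x)U_{j-1}$, using $\Inc_{j-1}$.
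\item $\Res_j(x)$ returns a $3\beta_j$-sample of $\rho_j(x)$. For $j=0$, return $c(x)/m$. For $j\ge1$, draw $t$ uniformly from $[0,1]$. Sample the variance of $g(x)U_{j-1}$ under the tilt of $\Draw_{j-1}(x)$ by $t\alpha(x)g(x)U_{j-1}$. Multiply it by $\alpha(x)(1-t)$, and add $c(x)/m$ if $j<m$.
\item $\Inc_j(x)$ returns a $2\beta_j$-sample of $U_j(x)$, by range reduction of the following rollout. Choose $u$ with probability $w_u(x)/(2H)$, take $u$ steps of $\Draw_j$ from $x$ to a node $y$, and return $2H\,\Res_j(y)$. With the remaining probability, return $0$.
\end{itemize}

\begin{theorem}[Upper bound]\label{th:upper}
For every $\epsilon\in[0,1]$ there is an $\epsilon$-optimal planner with expected cost $H^{O(B+\Lambda)}$ per action. At the same cost, one obtains an estimate of $V^*(s)$ of magnitude $O(B)$ and bias at most $\epsilon$. For $\epsilon=0$, the planner draws exactly from $\pi^*$, and one can also draw exactly from $q^*$.
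\end{theorem}

For $\epsilon\ge1/H$ the planner is $\Draw_k$ with $k=m+O(\Lambda)$. For exact sampling, we choose a random term of the series with probability proportional to $\beta_j$. The cost of a term grows exponentially in $j$, while $\beta_j$ eventually decays doubly exponentially. Their balance gives the exponent $\ln\ln H$. Averaging $O(\delta^{-2})$ unbiased estimates also gives $V^*(s)$ with root mean square error $\delta B$, which is the ordinary Monte Carlo rate.

\subsection{A Matching Lower Bound}
One might expect a better algorithm to move $B$ out of the exponent of $H$, or to remove the iterated logarithm. Neither is possible.

\begin{theorem}[Lower bound]\label{th:lower}
There are constants $H_0,\epsilon_0>0$ such that the following holds for $H\ge H_0$, $1\le B\le H^{1/10}$ and $0\le\epsilon\le\epsilon_0$. For every $\epsilon$-optimal planner, there is an instance on which the expected number of reward queries made to choose the first action is at least
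\begin{itemize}
\item[(i)] $H^{\Omega(B+\Lambda)}$ in the robust model with $\lambda=\eta$;
\item[(ii)] $H^{\Omega(B/\ln(2B)+\Lambda)}$ in the non-robust model $\lambda=\infty$.
\end{itemize}
The instances have two actions, a uniform base policy, known dynamics, and at most one nonzero reward on each trajectory.
\end{theorem}

The construction uses blocks in which a hidden random walk is driven either by the actions or by the transitions. The two kinds of block have very different values, since the walk is steered by the agent in one and by the adversary in the other. Yet their laws differ only where two sampled paths separate, so telling them apart takes polynomially many paths. We stack such blocks. Each level multiplies the number of queries by a power of $H$. In the robust model, it lowers a large value gap by a constant and roughly squares a small one. These are the same two phases as in Theorem \ref{th:series}.

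\section{Applications}\label{sec:app}
Since Theorem \ref{th:upper} places no restriction on the state space, it applies to problems whose states are histories. In this section $\lambda=\infty$.

\textbf{Partially observable MDP.} Take a tabulated partially observable MDP whose hidden-state process satisfies \eqref{eq:R}. Its observable histories form an MDP, whose reward is the conditional mean of $r$. This MDP inherits \eqref{eq:R}, and Bayes' rule simulates it in polynomial time per step. For fixed $B$ and $\epsilon>0$, an $\epsilon$-optimal regularized policy can therefore be executed in expected polynomial time. Unregularized planning is PSPACE-hard \cite{PT}, and the quasi-polynomial algorithm of \cite{GMR} needs an observability assumption. None is needed here.

\textbf{Steering a base policy.} Suppose that $\mu$ is a pretrained agent, $\gamma=1$, and a black box scores complete trajectories. In a deterministic environment, the optimal trajectory law is the base law tilted by the score, so rejection sampling costs $He^{O(B)}$. In a random environment this procedure also selects lucky transitions, and it gives the wrong policy \cite{Levine}. Theorem \ref{th:upper} provides an exact replacement. Theorem \ref{th:lower}(ii) shows that no replacement has cost $f(B)\,H^{O(1)}$, for any function $f$, even at a small fixed accuracy.

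\section{Uncertainty Models}\label{sec:unc}
We now consider uncertainty sets that couple the transitions at different states and times.

\textbf{Arbitrary lists of kernels.} Let $\cS,\cA$ be finite, fix an initial state, and let $q^1,\dots,q^K$ be tabulated kernels, each satisfying \eqref{eq:R}. The adversary selects one of them, pays no penalty, and does not reveal the choice. Here $B=R/\eta$.

\begin{theorem}[No rectangularity]\label{th:list}
Let $\Delta_K$ be the probability simplex. Over history-dependent policies,
\[
\mathrm{OPT}:=\sup_\pi\min_kF(\pi,q^k)=\inf_{w\in\Delta_K}\sup_\pi\sum_kw_kF(\pi,q^k).
\]
For $\epsilon,\delta\in(0,1)$, a randomized algorithm finds, with probability at least $1-\delta$, a policy $\bar\pi$ with $\min_kF(\bar\pi,q^k)\ge\mathrm{OPT}-\epsilon\eta$. The expected cost of finding $\bar\pi$, and of executing each of its steps, is
\[
\mathrm{poly}\big(|\cS|,|\cA|,K,1/\epsilon,\ln(1/\delta)\big)\cdot H^{O(B+\Lambda)}.
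\]
\end{theorem}

The equality is a minimax theorem of the usual kind. The new assertion is the cost, which is polynomial in $K$ although the posterior over models has $K-1$ dimensions. The theorem also covers Lipschitz families of kernels with a fixed number of parameters. Indeed, for uniform $\mu$, changing each transition law by $\xi$ in $\ell_1$ changes $F$ by at most $H^2(R+\eta\ln|\cA|)\xi$, so a grid of polynomial size suffices. Standard satisfiability reductions, in the style of \cite{PT,Littman}, show the role of our assumptions.

\begin{proposition}\label{prop:hard}
With $R=1$, $\gamma=1$ and $T$ given in unary, approximating $\sup_\pi\min_kF(\pi,q^k)$ within $1/100$ is NP-hard (i) over history-dependent policies when $\eta=0$, and (ii) over stationary policies when $\eta=1/30$.
\end{proposition}

\textbf{A total divergence budget.} Return to the simulator model, and let the adversary use any history-dependent transitions with $C(\pi,q)\le D$, where $D>0$. Assume \eqref{eq:R} and $R\ge\eta$. The duality between constraint and multiplier preferences \cite{HS} gives the following.

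\begin{proposition}\label{prop:budget}
Fix an initial state and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, one can find a policy that is within $O(\epsilon R)$ of optimal for $\sup_\pi\inf\{F(\pi,q):C(\pi,q)\le D\}$. The expected cost of finding it, and of executing each step, is $\mathrm{poly}(1/\epsilon,\ln(1/\delta))\cdot H^{O(R/\eta+D/\epsilon+\Lambda)}$.
\end{proposition}

Some limit on the adversary's total effort is necessary in the simulator model. With a separate KL ball of radius $\ln2$ at every step, the adversary controls every fair coin. Evaluating an action then includes searching for one bad leaf in a binary tree of depth about $T$.

\section{Conclusion}\label{sec:concl}
We have determined, up to a constant in the exponent, the cost of simulator-based planning in ER-MDP with a KL-penalized adversary. The ratio of total reward to regularization replaces the horizon in the exponent, apart from an unavoidable iterated logarithm. The same method gives approximation schemes for non-rectangular models that are hard without regularization.

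These are complexity results, and the constants in our exponents are too large for direct use. When each step carries a reward of order $\eta$, the ratio $B$ is of order $H$ and our bound is again exponential. Theorem \ref{th:list} does not cover general convex uncertainty sets, for which even policy evaluation is NP-hard \cite{WKR}. We leave open the logarithmic gap in $B$ for the non-robust model, and whether the term $\ln\ln H$ is necessary for tabulated lists of kernels.

\begin{thebibliography}{99}\small
\bibitem{Complete} The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
\bibitem{DHKN} S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem{Fearnley} J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
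\bibitem{FS} Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem{GC} D. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. Preprint, 2018.
\bibitem{GMR} N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. \emph{STOC}, 2023.
\bibitem{Grill} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.
\bibitem{HS} L. P. Hansen and T. Sargent. Robust control and model uncertainty. \emph{American Economic Review}, 91, 2001.
\bibitem{Hastad} J. H\aa stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48, 2001.
\bibitem{Huber} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25, 2016.
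\bibitem{Iyengar} G. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30, 2005.
\bibitem{JA} N. Jiang and A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. \emph{COLT}, 2018.
\bibitem{Kappen} H. Kappen. Linear theory for control of nonlinear stochastic systems. \emph{Physical Review Letters}, 95, 2005.
\bibitem{Kazamaki} N. Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Springer, 1994.
\bibitem{KMN} M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{Levine} S. Levine. Reinforcement learning and control as probabilistic inference: tutorial and review. Preprint, 2018.
\bibitem{Littman} M. Littman. Memoryless policies: theoretical limitations and practical results. \emph{Simulation of Adaptive Behavior}, 1994.
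\bibitem{MJ} T. Mai and P. Jaillet. Robust entropy-regularized Markov decision processes. arXiv:2112.15364, 2021.
\bibitem{MRZ} M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. Preprint, 2025.
\bibitem{Nilim} A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53, 2005.
\bibitem{PT} C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research}, 12, 1987.
\bibitem{PA} M. Pollatschek and B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. \emph{Management Science}, 15, 1969.
\bibitem{PB} M. Puterman and S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4, 1979.
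\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63, 2015.
\bibitem{Static} Robust Markov decision processes under static model uncertainty. arXiv:2612.16353, 2026.
\bibitem{SKD} L. Steimle, D. Kaufman and B. Denton. Multi-model Markov decision processes. \emph{IISE Transactions}, 53, 2021.
\bibitem{SW} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. \emph{ICML}, 2023.
\bibitem{Tevzadze} R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Processes and their Applications}, 118, 2008.
\bibitem{Todorov} E. Todorov. Efficient computation of optimal actions. \emph{PNAS}, 106, 2009.
\bibitem{WKR} W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38, 2013.
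\bibitem{ZJ} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.
\end{thebibliography}

\appendix
\clearpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proofs of Main Results}
Throughout this section $\tau=1$.

\subsection{Proof of Theorem \ref{th:series}}
For bounded $f$ we have $\|G_Vf\|_\infty\le2H\|f\|_\infty$, $G_Vf=f+P_VG_Vf$ and $G_V(f-P_Vf)=f$. Define
\[
\|f\|_V=\sup_x\,(G_V|f|)(x),
\]
so that $\|f\|_\infty\le\|f\|_V$. Assumption \eqref{eq:R} gives $\|c\|_V\le B$ for every bounded $V$.

Fix bounded $V,U$ and a node $x$. Let $X=g(x)U(y)$, and let $v_t(x)$ be the variance of $X$ when $y\sim\kappa_{V+tU}(\cdot|x)$. The function $\varphi(t)=\ln\bbE_{\kappa_V(\cdot|x)}e^{t\alpha(x)X}$ satisfies $\varphi''(t)=\alpha(x)^2v_t(x)$. Taylor's formula, applied to $\varphi(1)-\varphi'(0)$ and to $\varphi'(1)-\varphi(1)$, gives at every node
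\begin{align}
N:=\cL[V+U]-\cL[V]-P_VU&=\alpha\int_0^1(1-t)\,v_t\,dt,\label{eq:N}\\
\KL(\kappa_{V+U}\,\|\,\kappa_V)&=\alpha^2\int_0^1t\,v_t\,dt.\label{eq:KL}
\end{align}
Where $\alpha=0$, both sides of each identity vanish.

\begin{lemma}\label{lem:newton}
Let $\|\rho\|_V\le\beta$ with $0<\beta\le1/8$, and let $U=G_V\rho$. Then $\|U\|_\infty\le\beta$ and $\|N\|_{V+U}\le4\beta^2$.
\end{lemma}
\begin{proof}
The first bound is immediate. Write $v=v_0$. For $t\in[0,1]$, the density of $\kappa_{V+tU}(\cdot|x)$ with respect to $\kappa_V(\cdot|x)$ is at most $e^{2\beta}\le2$. Hence $v_t\le2v$, and \eqref{eq:N} and \eqref{eq:KL} give
\begin{equation}\label{eq:v}
|N|\le v,\qquad\KL(\kappa_{V+U}\,\|\,\kappa_V)\le v.
\end{equation}

We first sum $v$ under the old kernel. Since $g\le1$ and $P_VU=U-\rho$,
\[
v\le P_V(U^2)-(U-\rho)^2\le P_V(U^2)-U^2+2\beta|\rho|.
\]
Applying $G_V$ shows that $Y=G_Vv$ satisfies $0\le Y\le b$, where $b=2\beta^2$.

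We now pass to the new kernel. Let $Z=\ln(1+Y/b)\in[0,\ln2]$. We use the inequality $g\ln(1+z)\le\ln(1+gz)$, then the Gibbs inequality $\bbE_{\kappa'}h\le\KL(\kappa'\|\kappa)+\ln\bbE_\kappa e^h$, and finally \eqref{eq:v} and $P_VY=Y-v$. At each node $x$,
\begin{align*}
P_{V+U}Z&\le\bbE_{y\sim\kappa_{V+U}(\cdot|x)}\ln\big(1+g(x)Y(y)/b\big)\\
&\le v+\ln\Big(1+\frac{Y-v}b\Big)\ \le\ v+Z-\frac v{2b}.
\end{align*}
The last step uses concavity of the logarithm and $1+Y/b\le2$. Thus $(\frac1{2b}-1)v\le Z-P_{V+U}Z$. Applying $G_{V+U}$ gives
\[
G_{V+U}|N|\le G_{V+U}v\le\frac{4\beta^2\ln2}{1-4\beta^2}\le4\beta^2.\qedhere
\]
\end{proof}

Call $c+\cL[V]-V$ the \emph{residual} of $V$ for the reward $c$. If $\rho$ is this residual and $U=G_V\rho$, then the residual of $V+U$ is
\begin{equation}\label{eq:res}
\rho+P_VU+N-U=N.
\end{equation}

\begin{lemma}\label{lem:close}
Take any bounded reward $c$, any laws $\nu$ and any coefficients $|\alpha|\le1$. If the residual of $V$ satisfies $\|\rho\|_V\le\beta\le1/8$, then the bounded solution of the Bellman equation is within $2\beta$ of $V$ in sup norm.
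\end{lemma}
\begin{proof}
Repeat the step $V\mapsto V+G_V\rho$. By \eqref{eq:res} and Lemma \ref{lem:newton}, the bound on the residual is at least halved each time. The corrections therefore have total sup norm at most $2\beta$. The residuals tend to zero uniformly and $\cL$ is nonexpansive, so the limit solves the equation.
\end{proof}

\textbf{For (i),} equations \eqref{eq:rho}, \eqref{eq:N} and \eqref{eq:res} show by induction that $\rho_j$ is the residual of $V_j$ for the reward $\min\{(j+1)/m,1\}\,c$. We claim that $\|\rho_j\|_{V_j}\le\beta_j$. This holds for $j=0$. If it holds for $j$, then Lemma \ref{lem:newton} and $\|c/m\|_{V_{j+1}}\le1/16$ give
\[
\|\rho_{j+1}\|_{V_{j+1}}\le\tfrac1{16}\mathbf 1\{j+1<m\}+4\beta_j^2=\beta_{j+1}.
\]
Hence $\|U_j\|_\infty\le\beta_j$. For $k\ge m-1$ the reward is $c$ itself, so Lemma \ref{lem:close} gives $\|V^*-V_k\|_\infty\le2\beta_k$, which tends to zero.

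\textbf{For (ii),} it remains to evaluate the agent's part $\pi$ of $\kappa_{V_k}$. Modify every state node by setting $\alpha(s)=0$, drawing the action from $\pi(\cdot|s)$, and setting $c(s)=-\eta\,\KL(\pi(\cdot|s)\|\mu(\cdot|s))$. The solution of the modified Bellman equation is the robust value of $\pi$. By the Gibbs formula, $V_k$ has the same residual in the modified system. It also has the same kernel $\kappa_{V_k}$. Lemma \ref{lem:close} places the robust value of $\pi$ within $2\beta_k$ of $V_k$, and hence within $4\beta_k$ of $V^*$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:proof-upper}
\textbf{The three operations.} An $M$-sample $\hat z$ of $z$ yields a coin of bias $(1+z/M)/2$: report heads with probability $(1+\hat z/M)/2$. We use the following result of Huber \cite{Huber}. Given $A>1$, $\xi\in(0,1/2)$ and a coin of unknown bias $\theta$ with $A\theta\le1-\xi$, an explicit algorithm produces a coin of bias exactly $A\theta$, with $O(A/\xi)$ expected flips and operations.

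For range reduction, there is nothing to do if $M\le2b$. Otherwise let $\xi=b/(2M)<1/4$ and $\theta=(1+z/M)/2$, so that $|\theta-1/2|\le\xi$. Two uses of Huber's algorithm give coins of bias
\[
\theta_1=\frac{1-\theta}{1/2+2\xi}\le1-\xi,\qquad
\theta_2=\frac{1/2+2\xi}{4\xi}\,(1-\theta_1)=\frac12+\frac z{4b}\le\frac34.
\]
Each use multiplies the expected number of flips by $O(1/\xi)$. Return $2b$ if the last coin shows heads, and $-2b$ otherwise.

For tilting we use the Poisson device of \cite{DHKN}. Draw $y\sim\kappa$, flip a $\mathrm{Poisson}(2M)$ number of coins of bias $(1+h(y)/M)/2$, and accept $y$ if all show heads. The acceptance probability is $e^{h(y)-M}\ge e^{-2M}$. Repeat until acceptance.

For the variance, draw $y,y'$ independently from $\kappa$ and return
\[
\tfrac12\big(\hat h_1(y)-\hat h_2(y')\big)\big(\hat h_3(y)-\hat h_4(y')\big),
\]
where the four samples are independent given $y,y'$.

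\textbf{Correctness and cost of Algorithm 1.} We argue by induction on $j$. Tilting $\kappa_{V_{j-1}}(\cdot|x)$ by $t\alpha(x)g(x)U_{j-1}$ gives $\kappa_{V_{j-1}+tU_{j-1}}(\cdot|x)$. It can be done with $M=1$, and hence with $O(1)$ expected calls to level $j-1$. So $\Draw_j$ is correct, and $\Res_j$ has mean $\rho_j$ by \eqref{eq:rho}. The variance sample is bounded by $8\beta_{j-1}^2\le2\beta_j$. The term $c/m$, when present, is bounded by $1/16\le\beta_j$. Thus $\Res_j$ is a $3\beta_j$-sample.

A rollout has mean $G_{V_j}\rho_j=U_j$ and is bounded by $6H\beta_j$. Its expected length is $O(H)$, because $\sum_{t<T}(t+1)\gamma^t\le H^2$. By Theorem \ref{th:series}(i), range reduction applies with $b=\beta_j$, and it uses $O(H^2)$ rollouts in expectation. This step prevents the range from growing by a factor $H$ at each level.

The decision to make a call precedes the randomness of that call. Hence the expected cost of a sequence of calls is at most their expected number times a uniform bound on the expected cost of one call. It follows that each procedure of level $j$ has expected cost at most $\Gamma^{j+1}$, where $16\le\Gamma=O(H^3)$.

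\textbf{The planner.} If $\epsilon\ge1/H$, let $k\ge m-1$ be the least index with $4\beta_k\le\epsilon$. Then $k=O(B+\Lambda)$, and $\Draw_k$ is the required planner by Theorem \ref{th:series}(ii). If $\epsilon<1/H$, put $k=\infty$ and $V_\infty=V^*$.

In both cases we sample $V_k(x)$ as follows. Choose $j<k$ with probability $\beta_j/m$ and return $(m/\beta_j)\,\Inc_j(x)$. With the remaining probability return $0$. This is valid since $\sum_j\beta_j\le m$, and it gives a $2m$-sample of $V_k(x)$. For finite $k$, the cost is $H^{O(B+\Lambda)}$. For $k=\infty$, the expected cost is at most a constant times
\[
\sum_j\beta_j\Gamma^{j+1}\le m\Gamma^m+\Gamma^m\sum_{i\ge1}2^{-2^i}\Gamma^i.
\]
We have $2^{2^i}\ge(2\Gamma)^i$ for all $i\ge i_0$, where $i_0=O(\ln\ln\Gamma)$. So the last sum is at most $i_0\Gamma^{i_0}+1$, and the cost is again $H^{O(B+\Lambda)}$. This proves the claim about value estimates.

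Finally, for $k=\infty$, tilt $\nu(x)$ by $\alpha(x)g(x)V^*$ with $M=2m$. This multiplies the cost by $e^{O(B)}$ and draws exactly from $\kappa_{V^*}(\cdot|x)$, that is, from $\pi^*$ or $q^*$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
Here $\eta=1$ and $\lambda\in\{1,\infty\}$. We take $H_0$ large and $\epsilon_0$ small enough for the estimates below. Put $L=\lfloor\sqrt H\rfloor$ and $W=L^{1/4}$, so that $3/\sqrt W\le H^{-1/20}$.

\textbf{Ramps.} Let $S$ be a sum of $L$ independent uniform signs. Its atoms have mass at most $L^{-1/2}$. For $\theta\in[1/\max\{3,B\},\,1/3]$, let $z_0$ be the largest integer with $\bbP(S\ge z_0)\ge\theta$. Let $f_\theta(z)$ be $1+(z-z_0)/W$, clipped to $[0,1]$. Then $f_\theta$ is $(1/W)$-Lipschitz, and
\begin{equation}\label{eq:ramp}
\bbP(f_\theta(S)=1)\ge\theta,\qquad\bbP(f_\theta(S)>0)\le\theta+\frac{W+1}{\sqrt L}\le2\theta.
\end{equation}
The last inequality uses $B\le H^{1/10}$.

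\textbf{The instances.} States are histories. In each round the agent chooses $a\in\{-1,1\}$, and the nominal dynamics append a uniform symbol $z\in\{1,\dots,n\}$. The integer $n$ will be large.

A \emph{block} has a level and a hidden type in $\{0,1\}$. A block of level $0$ is a leaf. It pays $B$ times its type, under either action, and all later rewards are zero. A block of level $j\ge1$ consists of $L$ rounds, and each of its $(2n)^L$ exits starts a block of level $j-1$. Each edge $(h,a,z)$ of the block, where $h$ is the current history, carries a hidden sign:
\begin{itemize}
\item in type $0$, all edges have independent uniform signs;
\item in type $1$, each $h$ has an independent uniform sign $\sigma(h)$, and the edge $(h,a,z)$ has sign $a\sigma(h)$.
\end{itemize}
Given the signs, the exits have independent types. An exit whose path has sign sum $S$ has type $1$ with probability $f_{\theta_j}(S)$, where $\theta_j$ is chosen below. Given their types, the blocks at the exits are generated independently.

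Finally, draw a uniform sign $\omega$. At the initial state, action $\omega$ leads to a level-$k$ block of type $1$, and action $-\omega$ leads to one of type $0$. Only the leaf rewards are random, and \eqref{eq:R} holds with $R=B$.

\textbf{Values.} We first ignore discounting. All values lie in $[0,B]$. At a transition node, the $n$ successor subtrees are independent and identically distributed, given the hidden variables above them. The law of large numbers and backward induction therefore show that, as $n\to\infty$, the value of a level-$j$ block of type $b$ converges in $L^1$ to a constant $v_j^b$. Let $d_j=v_j^1-v_j^0$, so that $d_0=B$. To compute the next gap, write $d=d_{j-1}$, $v=v_{j-1}^0$ and $f=f_{\theta_j}(S)$.

\emph{Case $\lambda=1$.} Take $\theta_j=1/3$ and put $X=1-f+fe^{-d}$. In type $0$, the two actions have the same limiting value, and the adversary's soft minima compose along the walk. Hence $v_j^0=v-\ln\bbE X$. In type $1$, the symbols do not change the walk. The last transition contributes $v-\ln X$, and the agent's soft maxima compose. Hence $v_j^1=v+\ln\bbE X^{-1}$. With $X'$ an independent copy of $X$,
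\[
e^{d_j}=\bbE X\,\bbE X^{-1}=1+\tfrac12\,\bbE\Big[\frac X{X'}+\frac{X'}X-2\Big]\ge1+\tfrac19\big(e^d+e^{-d}-2\big),
\]
since $f=0$ and $f=1$ each have probability at least $1/3$. In particular, $d_j\ge d-3$ and $d_j\ge\ln(1+d^2/9)$.

\emph{Case $\lambda=\infty$.} The same reasoning gives $v_j^0=v+d\,\bbE f$ and $v_j^1=v+\ln\bbE e^{df}$. If $d\ge8$, take $\theta_j=1/d$. Then \eqref{eq:ramp} gives $d_j\ge d-\ln d-2$. If $d<8$, take $\theta_j=1/3$. Under the law tilted by $e^{tf}$, for $0\le t\le8$, the events $f=0$ and $f=1$ each have probability at least $e^{-8}/3$. So the variance of $f$ is at least $e^{-16}/9$, and Taylor's formula gives $d_j\ge e^{-16}d^2/18$.

Put $c_0=e^{-16}/18$. Let $\Delta=3$ in the first case and $\Delta=2\ln(2B)$ in the second. In both cases,
\begin{equation}\label{eq:gap}
d_j\ge d_{j-1}-\Delta\ \text{ if }d_{j-1}\ge8,\qquad
\min\{d_j,1\}\ge c_0\min\{d_{j-1},1\}^2\ \text{ always}.
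\end{equation}

\textbf{The number of levels.} Let $d_*=\max\{10\sqrt\epsilon,H^{-1/50}\}$ and $k_1=\lfloor\max\{B-8,0\}/\Delta\rfloor$. Let $k_2$ be the largest integer with $c_0^{2^{k_2}}\ge d_*$, and set $k=k_1+k_2$. By \eqref{eq:gap}, we have $d_{k_1}\ge1$ and then $d_k\ge d_*$. Moreover $k_2\ge\Lambda/2\ge1$, so
\[
k=\Omega(B/\Delta+\Lambda).
\]
The instance uses $kL+2=O(H^{3/5})$ time steps, which is at most $T$. Since $1-\gamma\le1/H$, discounting changes each Bellman update by at most $B/H$. Let $\zeta$ be the larger deviation of the two optimal action values at the initial state from their targets $v_k^1$ and $v_k^0$. For $n$ large enough,
\begin{equation}\label{eq:zeta}
\bbE\zeta\le\frac{2B(kL+2)}H=O(H^{-3/10})\le\frac{d_*^2}{200}.
\end{equation}

\textbf{A good planner must detect $\omega$.} Let $a_0$ be the planner's first action, and let $\bar a$ be its mean on a given instance. The robust value of the planner's policy is at most the average of the optimal action values under the law of $a_0$. Its loss is therefore at least
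\[
\ln\cosh(d_k/2)-\tfrac12d_k\,\omega\bar a-2\zeta.
\]
We have $\ln\cosh(d/2)\ge d\min\{d,1\}/10$ for $d\ge0$, so the first term is at least $d_kd_*/10$. The loss is at most $\epsilon\le d_kd_*/100$ on every instance. Averaging and using \eqref{eq:zeta}, we get
\begin{equation}\label{eq:corr}
\bbE[\omega a_0]\ge d_*/10.
\end{equation}

\textbf{Generating a block without knowing its type.} We generate the instance on demand. Each block of positive level has a \emph{server}. It answers requests for the types of its exits, and it may request its own type from its parent. Each type is requested at most once and then stored. The first query of a leaf's reward triggers a request for that leaf's type.

A server maintains two sign assignments, one for each type, on the union of the paths requested so far. Given a new path, let $(h,a,z)$ be its first edge outside this union.
\begin{itemize}
\item This edge receives a fresh sign in assignment $0$. In assignment $1$ it receives $a\sigma(h)$, where $\sigma(h)$ is drawn if it is not yet defined.
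\item Every later edge $(h',a',z')$ starts at a new history. Draw a fresh sign $\xi$, use it in both assignments, and record $\sigma(h')=a'\xi$.
\end{itemize}
Let $S^0,S^1$ be the two sign sums of the path. The server draws $u$ uniformly from $[0,1]$ and forms the two answers $\mathbf 1\{u<f_{\theta_j}(S^b)\}$, for $b=0,1$. If they agree, it returns their common value. Otherwise it obtains its type $b$ and returns answer $b$.

In all cases, the returned answer is the one belonging to the true type. Each assignment is generated with its correct law by deferred decisions, even under adaptive requests. Replacing the blocks by servers, one level at a time from the bottom, thus leaves the joint law of $\omega$ and the planner's run unchanged.

\textbf{Counting requests.} Each request creates at most one edge on which the two assignments differ. At a server's $i$-th request we therefore have $|S^0-S^1|\le2i$, and the answers disagree with conditional probability at most $2i/W$. Suppose that the server receives $I$ requests in total. The probability that it ever requests its own type is at most
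\[
\bbP(I>\sqrt W)+\sum_{i\le\sqrt W}\frac{2i}W\,\bbP(I\ge i)\le\frac{3\,\bbE I}{\sqrt W}\le H^{-1/20}\,\bbE I.
\]
Let $I_j$ be the number of level-$j$ types that are requested. Summing over the servers of level $j$ gives $\bbE I_j\le H^{-1/20}\bbE I_{j-1}$.

The sign $\omega$ is not used unless $I_k\ge1$. Hence
\[
\bbE[\omega a_0]\le\bbP(I_k\ge1)\le H^{-k/20}\,\bbE I_0.
\]
With \eqref{eq:corr} this gives $\bbE I_0\ge d_*H^{k/20}/10\ge H^{k/40}$. The number of reward queries is at least $I_0$, so some fixed instance requires at least $H^{k/40}$ queries in expectation. The bound on $k$ proves both parts. \qed

\subsection{Proof of Theorem \ref{th:list}}
\textbf{Mixing policies.} Given policies $\pi^1,\dots,\pi^I$, choose $i$ uniformly at the start and follow $\pi^i$. The conditional law of $i$ given a history $h$ does not depend on the kernel, because the transition probabilities cancel in Bayes' rule. So this procedure implements a single policy, $\bar\pi(\cdot|h)=\sum_i\bbP(i|h)\pi^i(\cdot|h)$. Its trajectory law is the average of those of the $\pi^i$. Convexity of the KL divergence gives
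\begin{equation}\label{eq:mix}
F(\bar\pi,q)\ge\frac1I\sum_iF(\pi^i,q)\quad\text{for every }q.
\end{equation}

\textbf{Responding to a prior.} For $w\in\Delta_K$ let $J(w)=\sup_\pi\sum_kw_kF(\pi,q^k)$. Clearly $J(w)\ge\mathrm{OPT}$. Suppose that all $w_k$ are positive. Consider the MDP whose states are the histories possible under some kernel, and whose transitions average the $q^k$ under the posterior. Its optimal value is $J(w)$. It satisfies \eqref{eq:R}, because after any history its future is a mixture of the $K$ models. Storing the current state, the time and the posterior lets us simulate a step at cost $\mathrm{poly}(|\cS|,|\cA|,K)$.

Theorem \ref{th:upper}, with $\lambda=\infty$ and accuracy $\epsilon/2$, gives a planner for a policy $\pi_w$ with
\[
\sum_kw_kF(\pi_w,q^k)\ge J(w)-\epsilon/2.
\]

\textbf{Evaluating the response.} By Section \ref{sec:proof-upper}, $\pi_w$ is the agent's part of $\kappa_V$ for a function $V$ of which we have $2m$-samples. At a state node, \eqref{eq:KL} gives
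\[
\KL(\pi_w\|\mu)=\int_0^1u\,\Var_{\kappa_{uV}}[V]\,du.
\]
A uniform $u$, tilting and the variance operation yield an $8m^2$-sample of this divergence, with $e^{O(B)}$ expected calls. To estimate $F(\pi_w,q^k)$, choose $t<T$ with probability $\gamma^t/H$ and run $\pi_w$ under $q^k$ until time $t$. Return $H$ times the difference between $r(s_t,a_t)$ and the sampled divergence. This is an $M$-sample, with $M=O(HB^2)$.

\textbf{Finding the priors.} Run multiplicative weights \cite{FS} over the $K$ kernels for $I$ rounds. In round $i$, with positive weights $w^i$, the loss of kernel $k$ is a fresh sample $\hat F^i_k$ of $F^i_k=F(\pi_{w^i},q^k)$. For every sequence of losses in $[-M,M]$, this algorithm guarantees
\[
\sum_i\sum_kw^i_k\hat F^i_k\le\min_k\sum_i\hat F^i_k+O\big(M\sqrt{I\ln(2K)}\big).
\]
Apply Azuma's inequality to the $K$ martingales $\sum_i(\hat F^i_k-F^i_k)$ and to the martingale $\sum_i\sum_kw^i_k(\hat F^i_k-F^i_k)$. For a suitable $I=O(M^2\epsilon^{-2}\ln(2K/\delta))$, with probability at least $1-\delta$,
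\[
\min_k\frac1I\sum_iF^i_k\ge\frac1I\sum_i\sum_kw^i_kF^i_k-\frac\epsilon2\ge\inf_wJ(w)-\epsilon.
\]
The algorithm outputs $w^1,\dots,w^I$, which describe the mixture $\bar\pi$ of the policies $\pi_{w^i}$. By \eqref{eq:mix},
\[
\mathrm{OPT}\ge\min_kF(\bar\pi,q^k)\ge\inf_wJ(w)-\epsilon\ge\mathrm{OPT}-\epsilon.
\]
This proves the guarantee, and letting $\epsilon\to0$ proves the equality. The algorithm draws $IK$ samples, which gives the stated cost. \qed

\section{Further Results on Uncertainty Models}
\subsection{Proof of Proposition \ref{prop:hard}}
Take a formula whose clauses each contain three distinct variables, and create one kernel for each clause. There is a state for each variable, and its two actions are the truth values. A goal state pays $1$ and leads to a sink with zero reward. The base policy is uniform.

\textbf{For (i),} every kernel visits all the variables in the same order. It moves to the goal as soon as an action satisfies its clause, and to the sink if no action does. Until then, the observations are the same under all kernels. So a policy amounts to a random assignment that is independent of the kernel. The optimum is $1$ for a satisfiable formula, and in general it is at most the largest fraction of clauses that can be satisfied together. It is NP-hard to distinguish a fraction $1$ from a fraction at most $0.9$ \cite{Hastad}.

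\textbf{For (ii),} each kernel moves from a common initial state through the three variables of its clause only, with the same rule for the goal and the sink. A satisfying assignment, with uniform actions at the other states, has value at least $1-3\eta\ln2>0.93$. Now suppose that the formula is unsatisfiable, and round a stationary policy to its more likely truth values. The rounded assignment violates some clause. Under that clause's kernel, the policy misses the goal with probability at least $1/8$, so its value is at most $7/8$. \qed

\subsection{Proof of Proposition \ref{prop:budget}}
Fix $\pi$. The argument for \eqref{eq:mix}, applied to the adversary, shows that mixing two transition rules averages $F$ and gives at most the average of $C$. Also $C(\pi,p)=0<D$. Lagrange duality therefore gives
\[
\inf\{F(\pi,q):C(\pi,q)\le D\}=\sup_{\lambda>0}\Big\{\inf_q\big[F(\pi,q)+\lambda C(\pi,q)\big]-\lambda D\Big\}.
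\]
Hence the optimal value is $\sup_{\lambda>0}\{v(\lambda)-\lambda D\}$, where $v(\lambda)$ is the value of \eqref{eq:game}. The function $v$ is nondecreasing, and the choices $\pi=\mu$ and $q=p$ show that it lies in $[-R,R]$. Restricting $\lambda$ to the grid $i\epsilon R/D$, for $1\le i\le\lceil2/\epsilon\rceil+1$, thus loses at most $\epsilon R$.

At each grid point, $B\le\max\{R/\eta,D/\epsilon\}$ and $\tau\le R$. Theorem \ref{th:upper} gives estimates of $v(\lambda)$ of magnitude $O(R)$ and bias at most $\epsilon R$. Average $O(\epsilon^{-2}\ln(2/(\epsilon\delta)))$ of them at each point. By Hoeffding's inequality, all the averages are accurate to $O(\epsilon R)$ with probability at least $1-\delta$. Select the grid point with the largest estimate of $v(\lambda)-\lambda D$, and use its $\epsilon$-optimal planner. The displayed identity shows that this policy is within $O(\epsilon R)$ of optimal. \qed

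\end{document}
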